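\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mcl}{m^{\mathrm{cl}}}
\newcommand{\mqu}{m^{\mathrm{qu}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Quantum Learning Theory for Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
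\maketitle

\begin{abstract}
Arunachalam and de Wolf \cite{AdW}, and later Mohan and Tewari \cite{MT}, found that quantum examples do little for distribution-free classification. We study their advantage over classical examples in \emph{all} distribution-free batch learning problems with a bounded loss. In the realizable setting, the largest factor that they can save at error $\epsilon$ is $\Theta(\log^3(1/\epsilon))$, allowing a constant factor in the error. In proper agnostic learning, which is Vapnik's general setting, they save at most a factor polylogarithmic in $1/\epsilon$. In improper agnostic learning, the largest factor is $\tilde\Theta(1/\epsilon^2)$. In no setting do they change which problems are learnable. The upper bounds come from black-box conversions of quantum learners into classical ones, and do not depend on the domain, the hypothesis class or the loss.
\end{abstract}

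\section{Introduction}\label{sec:intro}

Bshouty and Jackson \cite{BJ} proposed giving a learner copies of the state $\sum_z\sqrt{D(z)}\ket z$ in place of samples from $D$. Under a fixed input distribution, such examples can be very powerful: a constant number of them identifies a parity on any number of uniform bits. For learners that must handle every distribution, the known results point the other way. Arunachalam and de Wolf \cite{AdW} settled binary classification. Mohan and Tewari \cite{MT} drew two lessons from that work, and pursued them in multiclass and online classification:
\begin{enumerate}[noitemsep]
\item Quantum examples leave the collection of learnable classes unchanged.
\item They give little or no saving in the number of examples.
\end{enumerate}
These results are proved one task at a time, by taking the combinatorial dimension that governs the classical problem and proving a quantum lower bound in terms of it. The method says nothing about a task whose classical complexity is unknown. It also leaves open whether the two lessons are facts about quantum examples or only about classification.

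We answer this question for batch learning by comparing the two models directly. Given an arbitrary quantum learner, we build a classical learner that assigns random weights to its sample and runs the quantum learner on the resulting superposition. The first lesson turns out to hold for every bounded loss. The second holds, up to logarithms of $1/\epsilon$, for realizable learning and for proper agnostic learning. It fails for improper agnostic learning.

\subsection{Our Contributions}

Write $\mcl(\epsilon)$ and $\mqu(\epsilon)$ for the classical and quantum sample complexities of a problem, and put $L=\ln(1/\epsilon)$. Measuring each example shows that $\mqu(\epsilon)\le\mcl(\epsilon)$. By the \emph{advantage} of quantum examples we mean the ratio $\mcl(C\epsilon)/(\mqu(\epsilon)+L)$, where $C$ is any sufficiently large absolute constant. Our contributions, summarized in Table \ref{table:results}, are:
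\begin{itemize}[noitemsep]
\item proving that the advantage is $\bigO(L^3)$ in every realizable problem, and that the exponent $3$ is optimal,
\item proving that the advantage is $L^{\bigO(1)}$ in every proper agnostic problem,
\item determining the largest advantage in improper agnostic learning, which is $1/\epsilon^2$ up to one factor of $L$, and
\item deducing that quantum and classical learnability coincide for every bounded loss.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & Every problem & Some problem\\ \hline
Realizable & $\bigO(L^3)$ (Thm.~\ref{thm:real-ub}) & $\Omega(L^3)$ (Thm.~\ref{thm:real-lb})\\ \hline
Proper agnostic & $L^{\bigO(1)}$ (Thm.~\ref{thm:proper}) & $\Omega(1)$ (binary classification)\\ \hline
Improper agnostic & $\bigO(\epsilon^{-2})$ (Thm.~\ref{thm:agn-ub}) & $\Omega(\epsilon^{-2}/L)$ (Thm.~\ref{thm:agn-lb})\\ \hline
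\end{tabular}
\caption{The advantage of quantum examples in distribution-free learning, with $L=\ln(1/\epsilon)$.}
\label{table:results}
\end{table}

\paragraph{Notes on Table \ref{table:results}}
\begin{itemize}[noitemsep]
\item Errors are measured in expectation. An $(\epsilon,\delta)$-learner has expected excess loss at most $\epsilon+\delta$.
\item Only examples are counted. Our classical learners simulate quantum measurements, which may take exponential time.
\item The upper bound in the first row covers both proper and improper learning.
\item The separating problems in the last column are finite, and depend on $\epsilon$.
\item Our proof gives the exponent $32$ in the second row. We have not optimized it, and we do not know whether any logarithm is needed there.
\end{itemize}

\subsection{Related Works}

\paragraph{Classification.} The quantum sample complexity of binary classification was determined in \cite{AdW}; see \cite{HNS} for another proof. Mohan and Tewari \cite{MT} proved multiclass lower bounds in terms of the Natarajan dimension. They asked about unbounded label spaces, and noted that the classical transductive argument has no evident quantum counterpart. The survey \cite{Cha} repeats the question, and a solution in terms of the DS dimension is reported in \cite[Section 10.30.63]{LAIF}. The optimal classical bound is due to Pabbaraju \cite{Pab}. These results concern the zero-one loss, and where they are tight they are sharper than ours. Our conversions let a classical lower bound be used as it stands, however it was proved.

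\paragraph{Known Advantages.} Access to a state-preparation unitary and its inverse improves the dependence on $\epsilon$ nearly quadratically \cite{SSG}, while forward access alone does not in the worst case \cite{IYM}. We consider only copies of the state. Oliveira \cite{Oli} showed that, under the uniform distribution, one quantum example yields a hypothesis with a small positive correlation with any Boolean function, and derived separations for errors close to $1/2$. The measurement in Theorem \ref{thm:agn-lb} is a parity version of his interference-based sampler, and the classical bound there resembles the one for Fourier fishing \cite{AC}. What we add in that theorem is an analysis for every distribution on labeled examples, and a gap that nearly meets the general upper bound.

\paragraph{General Losses and Techniques.} Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} studied learnability in the general setting through stability, and Theorem \ref{thm:agn-ub} is a short application of the standard stability argument. Replacing copies of a state by coherent states is familiar in quantum communication \cite{AL}. Lemma \ref{lem:extrap} is a form of the two-constants theorem of complex analysis; related estimates appear in population recovery \cite{PSW}. Lemma \ref{lem:posterior} follows the transportation approach to concentration \cite{BG,DR}. Section \ref{sec:proper} also relies on van Handel's strengthening \cite{vH} of Talagrand's comparison theorem \cite{Tal}.

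\subsection{Organization}

Section \ref{sec:prelim} gives the definitions and two basic lemmas. Sections \ref{sec:real}, \ref{sec:proper} and \ref{sec:improper} treat the three rows of Table \ref{table:results}, and can be read independently of one another. Section \ref{sec:takeaways} draws consequences, and Section \ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Throughout, $0<\epsilon\le1/10$ and $L=\ln(1/\epsilon)$. Implied constants are absolute unless a subscript says otherwise. For a nonnegative vector $w$ we write $|w|=\sum_zw_z$. Square roots and products of vectors are taken coordinatewise.

\subsection{Quantum Basics}

A \emph{mode} is a Hilbert space with orthonormal basis $e_0,e_1,\dots$. Its \emph{coherent state} of amplitude $\alpha\in\mathbb C$ is
\[
\ket\alpha=e^{-|\alpha|^2/2}\sum_{k\ge0}\frac{\alpha^k}{\sqrt{k!}}\,e_k .
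\]
For a finitely supported vector $\alpha=(\alpha_z)_{z\in\cZ}$, put $\ket\alpha=\bigotimes_z\ket{\alpha_z}$. We use the following standard facts (see \cite{AL,Wee}).
\begin{enumerate}[label=(Q\arabic*),noitemsep]
\item We have $\braket{\alpha|\alpha'}=\exp(\bar\alpha\alpha'-|\alpha|^2/2-|\alpha'|^2/2)$ in one mode. Hence these two states have trace distance at most $|\alpha-\alpha'|$.
\item The space with one mode for each $z$ is the Fock space $\bigoplus_{j\ge0}\mathrm{Sym}^j(\ell^2(\cZ))$, in which $\ket\alpha=e^{-\|\alpha\|_2^2/2}\bigoplus_j\alpha^{\otimes j}/\sqrt{j!}$.
\item For a fixed unitary matrix $U$ and a fixed vector $\mu$, there are unitaries that map every $\ket\alpha$ to $\ket{U\alpha}$ and to $\ket{\alpha+\mu}$, respectively, up to a phase.
\item Measuring a one-mode state $\ket\alpha$ in the basis $(e_k)$ gives a $\Poi(|\alpha|^2)$ outcome. The heterodyne measurement gives $\alpha+\eta$, where $\eta$ is a centered complex Gaussian with $\E|\eta|^2=1$.
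\end{enumerate}

\subsection{Probability Theory Basics}

If $k\sim\Poi(\lambda)$ and $g$ is bounded, then
\begin{equation}\label{eq:poisson}
\Prob[k\le\lambda/2]\le e^{-\lambda/8},\qquad \Prob[k>2\lambda]\le e^{-\lambda/3},\qquad \lambda\,\E g(k)=\E[k\,g(k-1)].
\end{equation}
In a sample of size $\Poi(n)$ from $D$, the \emph{counts} $k_z$ of the points $z$ are independent, with $k_z\sim\Poi(nD(z))$.

\begin{definition}[Subgaussian vector]
A random vector $X$ in $\R^N$ is $s$-subgaussian if $\E X=0$ and $\Prob[|\langle v,X\rangle|>t]\le2e^{-t^2/2s^2}$ for all unit vectors $v$ and all $t\ge0$.
\end{definition}

Up to an absolute factor in $s$, this is equivalent to $\E e^{\langle v,X\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$ \cite{Ver}. Up to such a factor, the property is therefore preserved by conditional expectations, by adding two vectors, and by forming a vector from independent coordinates.

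\begin{theorem}[Subgaussian comparison; Theorem 1.1 in \cite{vH}]\label{thm:compare}
There is an absolute constant $c_*$ with the following property. If $X$ is $s$-subgaussian in $\R^N$ and $G$ is a standard Gaussian vector, then $\E\Psi(X)\le\E\Psi(c_*sG)$ for every convex $\Psi:\R^N\to\R$.
\end{theorem}

\subsection{Classical and Quantum Learning Frameworks}

\begin{definition}[Learning problem]
A learning problem consists of a countable example space $\cZ$, a measurable space $\cC$ of permitted outputs, a nonempty hypothesis class $\cH\subseteq\cC$, and a measurable loss $\ell:\cC\times\cZ\to[0,1]$. It is \emph{proper} if $\cC=\cH$.
\end{definition}

For an absolutely summable $w:\cZ\to\R$, and in particular for a distribution, put
\[
\ell(h,w)=\sum_zw_z\,\ell(h,z),\qquad \opt(w)=\inf_{h\in\cH}\ell(h,w).
\]
The function $\opt$ is concave, positively homogeneous, and $1$-Lipschitz for the $\ell^1$ norm.

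\begin{definition}[Learners and sample complexity]
A classical learner with $m$ examples is a randomized map from $\cZ^m$ to $\cC$, applied to $m$ independent draws from $D$. A quantum learner with $m$ examples is a measurement with outcomes in $\cC$, applied to $\ket{\psi_D}^{\otimes m}$, where $\ket{\psi_D}=\sum_z\sqrt{D(z)}\ket z$. A learner has error $\epsilon$ if its output $h$ satisfies
\[
\E\,\ell(h,D)\le\opt(D)+\epsilon
\]
for every $D$ (agnostic setting), or for every $D$ with $\opt(D)=0$ (realizable setting). In either setting, $\mcl(\epsilon)$ and $\mqu(\epsilon)$ are the least $m\ge1$ for which such a learner exists, and are infinite if there is none.
\end{definition}

\subsection{Running a Learner on Coherent States}\label{sec:coherent}

Let $\cA$ be a quantum learner with $m$ examples and error $\epsilon$, and put $M_0=8(m+L)$. We extend $\cA$ to Fock space as follows. Measure the index $j$ in (Q2). If $j\ge m$, apply $\cA$ to the first $m$ tensor factors, and otherwise output a fixed hypothesis. To \emph{run $\cA$ on} a finitely supported $w\ge0$ means to apply this measurement to $\ket{\sqrt w}$. A classical learner that knows $w$ can sample the outcome.

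\begin{lemma}[Guarantee on weight vectors]\label{lem:run}
Suppose that $|w|\ge M_0$ and, in the realizable setting, that $\opt(w)=0$. The output of $\cA$ run on $w$ satisfies $\E\,\ell(h,w)\le\opt(w)+2\epsilon|w|$.
\end{lemma}
\begin{proof}
By (Q2), $j\sim\Poi(|w|)$, and the state given $j$ is $\ket{\psi_{w/|w|}}^{\otimes j}$. By (\ref{eq:poisson}), $\Prob[j<m]\le e^{-M_0/8}\le\epsilon$. Apply the guarantee of $\cA$ to the distribution $w/|w|$.
\end{proof}

The point of the extension is that the weight of one example can now be varied while everything else stays fixed.

\begin{definition}[Response function]
A response function is an entire function $f$ with $f(\R)\subseteq[0,1]$ and $|f(x+iy)|\le e^{2y^2}$ for all real $x,y$.
\end{definition}

\begin{lemma}[Dependence on one weight]\label{lem:response}
Let $(\omega_z)_{z\in\cZ}$ be independent random variables. Let $w_z\ge0$ be a function of $\omega_z$, with $w$ almost surely finitely supported. Run $\cA$ on $w$. For every $z$ there is a response function $f_z$ such that $\E[\ell(h,z)\mid\omega_z]=f_z(\sqrt{w_z})$.
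\end{lemma}
\begin{proof}
The expectation of $\ell(h,z)$ is given by an operator between $0$ and $I$ on Fock space. The average state of the modes other than $z$ does not depend on $\omega_z$. Tracing against it leaves an operator $0\preceq A\preceq I$ on mode $z$. For real $\alpha$, the value $\braket{\alpha|A|\alpha}$ equals
\[
f_z(\alpha):=e^{-\alpha^2}\langle u(\bar\alpha),A\,u(\alpha)\rangle,\qquad\text{where } u(\alpha)=\sum_k\frac{\alpha^k}{\sqrt{k!}}\,e_k.
\]
This function is entire, and $|f_z(\alpha)|\le\exp(|\alpha|^2-\mathrm{Re}(\alpha^2))=\exp(2(\mathrm{Im}\,\alpha)^2)$.
\end{proof}

\section{Realizable Learning}\label{sec:real}

\subsection{Upper Bound on the Advantage}

\begin{theorem}[Upper bound on the advantage in realizable learning]\label{thm:real-ub}
For every learning problem in the realizable setting,
\[
\mcl(15\epsilon)=\bigO\big((\mqu(\epsilon)+L)\,L^3\big).
\]
In the agnostic setting, $\bigO((\mqu(\epsilon)+L)L^3)$ classical examples suffice to achieve $\E\,\ell(h,D)\le6\,\opt(D)+15\epsilon$ for every $D$.
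\end{theorem}

When $\cA$ is run on a weighted sample, its loss is small at the points that have positive weight. A fresh point may have weight zero. We use the analyticity of the response function to pass from the first kind of point to the second. For this the weights must be random, since a response function can vanish at any one prescribed amplitude.

\begin{lemma}[Extrapolation]\label{lem:extrap}
Let $\tau=1/(81L^{3/2})$ and $T=\tau(1+X^2)$, where $X$ is a standard Cauchy variable. For every response function $f$ and every $x\in\R$,
\[
f(x)\le e\cdot\E f(x+T)+\epsilon .
\]
\end{lemma}
\begin{proof}
Put $a=L^{1/4}\ge1$ and $\sigma=\sqrt\tau=1/(9a^3)$. Define
\[
F(s)=f(x+\tau+s^2)\exp\big(is/\sigma-8a^2s^2\big),\qquad P(s)=\frac{\sigma}{\pi(s^2+\sigma^2)} .
\]
For $s=u+iv$ with $0\le v\le a$,
\[
|F(s)|\le\exp\big(8u^2v^2-9a^3v-8a^2u^2+8a^2v^2\big)\le\exp(-a^3v).
\]
So $F$ is bounded on this strip, and $|F|\le e^{-a^4}=\epsilon$ on its upper edge. The only pole of $P$ in the strip is $i\sigma$, with residue $1/(2\pi i)$. Since $P$ decays quadratically,
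\[
F(i\sigma)=\int_{\R}F(s)P(s)\,ds-\int_{\R+ia}F(s)P(s)\,ds .
\]
On $\R$, the function $P$ is the density of $\sigma X$, so the first integral has modulus at most $\E f(x+T)$. On the upper edge, $|s^2+\sigma^2|\ge|s|^2/2$, so the second has modulus at most $2\sigma\epsilon/a\le2\epsilon/9$. Finally, $F(i\sigma)=f(x)e^{-1+8a^2\sigma^2}\ge f(x)/e$.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:real-ub})]
We first define a random amplitude $\alpha^{(k)}\ge\tau\sqrt k$ for a point that was seen $k$ times. Let $\alpha^{(0)}=0$. Given $\alpha^{(k-1)}$, take a fresh copy of $T$ and let $\beta=\alpha^{(k-1)}+T$. Then $\beta\ge\tau(\sqrt{k-1}+1)\ge\tau\sqrt k$. Set
\[
\alpha^{(k)}=\begin{cases}\beta&\text{with probability }\tau^2k/\beta^2,\\ \tau\sqrt k&\text{otherwise.}\end{cases}
\]
Each case contributes at most $\tau^2k$ to the second moment, so $\E(\alpha^{(k)})^2\le2\tau^2k$. For a response function $f$, the first case alone gives $\E[(\alpha^{(k)})^2f(\alpha^{(k)})]\ge\tau^2k\,\E f(\beta)$. By Lemma \ref{lem:extrap},
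\begin{equation}\label{eq:shift}
\tau^2k\,\E f(\alpha^{(k-1)})\le e\cdot\E\big[(\alpha^{(k)})^2f(\alpha^{(k)})\big]+\tau^2k\epsilon .
\end{equation}

Let $\cA$ be a quantum learner with $m=\mqu(\epsilon)$ examples, and put $M=2M_0$ and $n=M/\tau^2$. The classical learner proceeds as follows.
\begin{enumerate}[noitemsep]
\item Draw a sample of size $\Poi(n)$, with counts $k_z$.
\item Independently for each $z$, let $\sqrt{w_z}$ be a copy of $\alpha^{(k_z)}$.
\item Run $\cA$ on $w$ and return its output $h$.
\end{enumerate}

We have $\E w_z\le2MD(z)$. Hence $\E|w|\le2M$ and $\E\,\opt(w)\le2M\opt(D)$. In particular, if $\opt(D)=0$, then $\opt(w)=0$ almost surely. Since $|w|\ge\tau^2\sum_zk_z$, the event $|w|<M_0$ has probability at most $e^{-n/8}\le\epsilon$. On that event, $\ell(h,w)\le M/2$. Lemma \ref{lem:run} now gives, in both settings,
\[
\E\,\ell(h,w)\le2M\opt(D)+4.5\,\epsilon M .
\]
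By Lemma \ref{lem:response}, the identity in (\ref{eq:poisson}), and (\ref{eq:shift}),
\begin{align*}
\E\,\ell(h,D)&=\sum_zD(z)\,\E f_z(\alpha^{(k_z)})=\frac1M\sum_z\E\big[\tau^2k_z\,f_z(\alpha^{(k_z-1)})\big]\\
&\le\frac eM\,\E\,\ell(h,w)+\epsilon\le6\,\opt(D)+14\epsilon .
\end{align*}
To use a fixed number of examples, return an arbitrary hypothesis when the Poisson sample size exceeds $2n$. This costs at most $e^{-n/3}\le\epsilon$, and $2n=\bigO((m+L)L^3)$.
\end{proof}

\subsection{Lower Bound on the Advantage}

\begin{theorem}[Lower bound on the advantage in realizable learning]\label{thm:real-lb}
Let $C\ge1$ and $\epsilon\le(12C)^{-2}$. For every sufficiently large $m$, there is a finite learning problem with a $\{0,1\}$-valued loss such that, in the realizable setting,
\[
\mqu(\epsilon)\le m\qquad\text{and}\qquad\mcl(C\epsilon)=\Omega(mL^3/C^2).
\]
\end{theorem}

The task is to name a small set of points that a fresh example will avoid. The quantum learner uses a test that accepts a point of weight zero with probability $\Theta(C\epsilon)$, and whose acceptance probability starts to fall at amplitudes of order $L^{-3/2}$.

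\begin{proof}
Put $p=12C\epsilon$, $K=(\frac13\ln\frac1p)^{3/2}$ and $M=m/4$. Note that $\ln(1/p)\ge L/2$. Let $N$ be the largest multiple of $4$ that is at most $MK^2/(24C)^2$. Take $\cZ=[N]$. Let $\cH$ consist of the subsets of size $N/2$, let $\cC$ consist of the subsets of size at least $pN/4$, and let $\ell(h,z)=\mathbf 1[z\in h]$. Thus $\opt(D)=0$ means that $D$ vanishes on at least half of $\cZ$.

\emph{Classical learners.} Let $D$ be uniform on a uniformly random set $V$ of size $N/2$. Given a sample with $s\le N/4$ distinct points, each point of $\cZ$ lies in $V$ with conditional probability at least $(N/2-s)/(N-s)\ge1/3$. So every output has conditional expected loss at least $\frac{pN}4\cdot\frac13\cdot\frac2N=2C\epsilon$. Hence $\mcl(C\epsilon)>N/4$.

\emph{The test.} In one mode, define
\[
v=\sqrt p\,\sum_{k\ge0}\frac{(-K)^k\sqrt{k!}}{(2k+1)!}\,e_k .
\]
Since $(2k+1)!\ge(k!)^2$,
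\[
\|v\|^2\le p\sum_k\frac{K^{2k}}{(k!)^3}\le p\Big(\sum_k\frac{K^{2k/3}}{k!}\Big)^3=p\,e^{3K^{2/3}}=1 .
\]
So there is a two-outcome measurement whose accepting operator is $vv^\dagger$. It accepts amplitude $0$ with probability $p$, and amplitude $\alpha>0$ with probability
\begin{equation}\label{eq:test}
p\,e^{-\alpha^2}\Big(\frac{\sin\sqrt{K\alpha}}{\sqrt{K\alpha}}\Big)^2\le\frac p{K\alpha}.
\end{equation}

\emph{The quantum learner.} Draw $j\sim\Poi(3M)$, and keep $j$ of the examples as a vector in Fock space. We ignore the event $j>m$, whose probability tends to $0$ as $m\to\infty$. By (Q2), the resulting mixed state is the average of the coherent states $\ket{e^{i\theta}\sqrt{3MD}}$ over a uniform phase $\theta$. We analyze each $\theta$ separately. Using (Q3) and additional modes of amplitude zero, split the state into three copies of $\ket{e^{i\theta}\alpha}$, where $\alpha=\sqrt{MD}$.
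\begin{enumerate}[noitemsep]
\item From the first copy, use (Q3) to extract a mode of amplitude $e^{i\theta}\mu$, where $\mu=N^{-1/2}\sum_z\alpha_z$. Let $\theta'$ be the argument of its heterodyne outcome. Then $\E|e^{i\theta'}-e^{i\theta}|\le2\E|\eta|/\mu\le2/\mu$.
\item Measure every mode of the second copy in the basis $(e_k)$. Call $z$ \emph{unseen} if its outcome is $0$.
\item Multiply the amplitudes of the third copy by $e^{-i\theta'}$, and apply the test to every mode.
\end{enumerate}
Let $B$ be the set of unseen points that the test accepts. Output $B$ if $|B|\ge pN/4$, and an arbitrary hypothesis otherwise.

At least $N/2$ points have $D(z)=0$, and these enter $B$ independently with probability $p$. So $\Prob[|B|<pN/4]\le e^{-pN/16}$. If $D(z)>0$, then (Q1) and (\ref{eq:test}) give
\[
\Prob[z\in B]\le e^{-\alpha_z^2}\Big(\frac p{K\alpha_z}+\frac{2\alpha_z}\mu\Big).
\]
Use $D(z)=\alpha_z^2/M$, together with $\alpha_z^2e^{-\alpha_z^2}\le1$ and $\sum_z\alpha_z\le\sqrt{NM}$, to obtain
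\[
\E D(B)\le\Big(\frac p{KM}+\frac2{\mu M}\Big)\sum_z\alpha_z\le\frac pK\sqrt{\frac NM}+\frac{2\sqrt N}M\le\frac\epsilon2+\frac{2\sqrt N}M .
\]
The last term and the two failure probabilities tend to $0$ as $m\to\infty$, uniformly in $D$. So the error is at most $\epsilon$ for large $m$.
\end{proof}

\section{Proper Agnostic Learning}\label{sec:proper}

Theorem \ref{thm:real-ub} loses a constant factor on $\opt(D)$. We now remove that factor for proper problems.

\begin{theorem}[Upper bound on the advantage in proper agnostic learning]\label{thm:proper}
There is an absolute constant $C$ such that, for every proper learning problem in the agnostic setting,
\[
\mcl(C\epsilon)=\bigO\big((\mqu(\epsilon)+L)\,L^{32}\big).
\]
\end{theorem}

In the realizable case we used the fact that losses are nonnegative: a learner cannot hide a large loss at some amplitudes behind a gain at others. Excess losses at single points have no sign, and we need a substitute. A proper learner can never do better than $\opt(w)$ on any vector $w$. We show that the mere existence of a good quantum learner forces $\opt$ to be nearly unchanged, on average, by random perturbations of $w$. These two facts together take the place of nonnegativity.

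Throughout this section, the problem is proper, $\cA$ is an agnostic quantum learner with $m=\mqu(\epsilon)$ examples and error $\epsilon$, and $M_0=8(m+L)$.

\subsection{Measuring Weak Signals}

\begin{lemma}[Posterior means are subgaussian]\label{lem:posterior}
Let $\xi$ be uniform on $\{\pm1\}^N$, and let $0<s_i\le\kappa<1$ for $i\in[N]$. Let $h$ be the outcome of any measurement on the coherent state $\ket{\phi_\xi}=\bigotimes_i\ket{s_i\xi_i}$. Then $\E[\xi\mid h]$ is $(\ln\frac1\kappa)^{-1/2}$-subgaussian.
\end{lemma}
\begin{proof}
Write $\mathsf X,\mathsf Z$ for the Pauli matrices. By (Q1), the normalized Gram matrix is
\[
\Sigma=2^{-N}\big(\braket{\phi_\xi|\phi_{\xi'}}\big)_{\xi,\xi'}=\bigotimes_i\frac{I+e^{-2s_i^2}\mathsf X}2=\bigotimes_i\frac{e^{b_i\mathsf X}}{2\cosh b_i},
\]
where $b_i=\frac12\ln\coth(s_i^2)\ge b:=\ln(1/\kappa)$.

Fix a unit vector $v$ and $t>0$. Let $\Pi$ be the measurement operator of the event $\langle v,\E[\xi\mid h]\rangle\ge t$, and suppose that this event has probability $p>0$. The matrix
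\[
\rho=p^{-1}2^{-N}\big(\braket{\phi_\xi|\Pi|\phi_{\xi'}}\big)_{\xi,\xi'}
\]
is a density matrix whose diagonal is the law of $\xi$ given the event. So $\tr(\rho V)\ge t$ for $V=\sum_iv_i\mathsf Z_i$. Since $\Pi\preceq I$, we have $p\rho\preceq\Sigma$. Operator monotonicity of the logarithm then bounds the relative entropy $\tr\rho(\ln\rho-\ln\Sigma)$ by $\ln(1/p)$. By the Gibbs variational principle, for $\lambda>0$,
\begin{align*}
\lambda t&\le\ln\frac1p+\ln\tr e^{\ln\Sigma+\lambda V}
=\ln\frac1p+\sum_i\ln\frac{\cosh\sqrt{b_i^2+\lambda^2v_i^2}}{\cosh b_i}\le\ln\frac1p+\frac{\lambda^2}{2b}.
\end{align*}
The last step uses that $\ln\cosh$ is $1$-Lipschitz. Taking $\lambda=bt$ gives $p\le e^{-bt^2/2}$. The same bound holds for $-v$.
\end{proof}

\subsection{The Optimal Loss Is Nearly Flat}

\begin{lemma}[Small perturbations]\label{lem:small}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $w\ge0$ be finitely supported, with $|w|\ge4M_0$. Let $X_z$ be independent and centered, with $|X_z|\le c_0\min\{w_z,\sqrt{w_z}\}/\sqrt L$. Then
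\[
\E\,\opt(w+X)\ge\opt(w)-4\epsilon|w| .
\]
\end{lemma}
\begin{proof}
We run $\cA$ on a nearly Gaussian perturbation of $w$. By Lemma \ref{lem:posterior}, it can collect only a fraction of what the best hypothesis gains from the perturbation. Since it is nearly optimal, that gain must be small.

\emph{The perturbation.} Work on the support of $w$. Let $\kappa\le1/4$ be a small absolute constant and let $J=\lceil2L\rceil$. With independent uniform signs $\xi_{z,i}$, put
\[
g_z=\frac1{\sqrt J}\sum_{i=1}^J\xi_{z,i},\qquad s_z=\frac{\kappa\min\{1,\sqrt{w_z}\}}{\sqrt J},\qquad\mu_z=\sqrt{w_z-s_z^2},\qquad w'_z=(\mu_z+s_zg_z)^2 .
\]
Since $|g_z|\le\sqrt J$, we have $\mu_z+s_zg_z\ge\sqrt{w_z}/2$, and so $|w'|\ge M_0$. Moreover,
\[
w'=w+\sigma(g+\zeta),\qquad\text{where }\sigma_z=2\mu_zs_z\text{ and }\zeta_z=\frac{s_z}{2\mu_z}(g_z^2-1).
\]
Here $\kappa\min\{w_z,\sqrt{w_z}\}/\sqrt J\le\sigma_z\le w_z$. The $\zeta_z$ are independent and centered, and $|\zeta_z|\le\kappa(|g_z|+1)$. Thus $\zeta$ is $\bigO(\kappa)$-subgaussian.

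Define the convex function $\Psi(t)=\opt(w)-\opt(w+\sigma t)$. For a standard Gaussian vector $G$ and real $a$, let $\Gamma(a)=\E\Psi(aG)$. The function $\Gamma$ is even and convex, and $\Gamma(0)=0$. So it is nondecreasing on $[0,\infty)$, and $2\Gamma(1/8)\le\Gamma(1/4)$.

\emph{What the learner gains.} Run $\cA$ on $w'$, and let $Y=\E[g+\zeta\mid h]$. Since $h\in\cH$,
\[
\E\,\ell(h,w')=\E\,\ell(h,w+\sigma Y)\ge\opt(w)-\E\Psi(Y).
\]
Comparing with Lemma \ref{lem:run}, and using $\E|w'|=|w|$, gives
\begin{equation}\label{eq:gain}
\E\Psi(g+\zeta)-\E\Psi(Y)\le2\epsilon|w| .
\end{equation}
By (Q3), the state $\ket{\mu_z+s_zg_z}$ can be produced from $\bigotimes_i\ket{s_z\xi_{z,i}}$ without knowing the signs. Hence Lemma \ref{lem:posterior} applies to $h$. The map from $\xi$ to $g$ has operator norm $1$, so $Y$ is $\bigO(\kappa+(\ln\frac1\kappa)^{-1/2})$-subgaussian. By Theorem \ref{thm:compare}, we can fix $\kappa$ so that
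\begin{equation}\label{eq:eighth}
\E\Psi(Y)\le\Gamma(1/8)\qquad\text{and}\qquad\E\Psi(-\zeta)\le\Gamma(1/8).
\end{equation}

\emph{What the best hypothesis gains.} Realize $\xi_{z,i}$ as the sign of a standard Gaussian $G_{z,i}$, and let $G_z=J^{-1/2}\sum_iG_{z,i}$. With $\Phi$ the normal distribution function,
\[
\E[g_z\mid G]=\sqrt J\,\big(2\Phi(G_z/\sqrt{J-1})-1\big).
\]
This is an odd function of $G_z$, of modulus at least $\frac12\min\{|G_z|,\sqrt J\}$. For independent uniform signs $\chi_z$, the function $t\mapsto\E\Psi(\chi t)$ is even and convex in each coordinate, and hence nondecreasing in each $|t_z|$. Let $\bar G$ be $G$ with its coordinates clipped to $[-\sqrt J,\sqrt J]$. Jensen's inequality, followed by this monotonicity given the values $|G_z|$, yields
\begin{equation}\label{eq:clip}
\E\Psi(g/2)\ge\E\Psi(\bar G/4)\ge\Gamma(1/4)-\sum_z\sigma_z\,\E|G_z-\bar G_z|\ge\Gamma(1/4)-\epsilon|w| .
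\end{equation}
Here we used $\E|G_z-\bar G_z|\le e^{-J/2}\le\epsilon$.

\emph{Conclusion.} By convexity, $\Psi(g+\zeta)\ge2\Psi(g/2)-\Psi(-\zeta)$. Combining (\ref{eq:gain}), (\ref{eq:eighth}) and (\ref{eq:clip}),
\[
2\epsilon|w|\ge2\Gamma(1/4)-2\epsilon|w|-2\Gamma(1/8)\ge\Gamma(1/4)-2\epsilon|w| .
\]
So $\Gamma(1/4)\le4\epsilon|w|$. The vector $X/\sigma$ is $\bigO(c_0/\kappa)$-subgaussian. For small $c_0$, Theorem \ref{thm:compare} gives $\E\Psi(X/\sigma)\le\Gamma(1/4)$, which proves the lemma.
\end{proof}

We also need perturbations that occasionally multiply a small weight by a large factor.

\begin{definition}[Admissible perturbation]
A random vector $X$ is admissible for $w\ge0$ if its coordinates are independent and centered, with $X_z\ge-w_z/2$ and $|X_z|\le\max\{1,\sqrt{w_z}\}$.
\end{definition}

\begin{lemma}[Admissible perturbations]\label{lem:flat}
There is a $\Delta=\bigO(\epsilon L^2)$, with $\Delta\ge\epsilon$, for which the following holds. Let $w\ge0$ be finitely supported, with $|w|\ge8M_0$ and with all nonzero coordinates at least $\epsilon$. If $X$ is admissible for $w$, then
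\[
\E\,\opt(w+X)\ge\opt(w)-\Delta|w| .
\]
\end{lemma}
\begin{proof}
Since $X$ vanishes off the support of $w$, we work on that support. Put $y_z=\max\{1,\sqrt{w_z}\}$. The variable $w_z+X_z$ lies in a fixed interval $[a_z,a_z+d_z]$ with $a_z\ge w_z/2$ and $d_z\le2y_z$. Round each coordinate independently to an endpoint, without bias. By concavity, this can only decrease $\E\,\opt$. So it suffices to treat $W_z=a_z+d_zB_z$, where the $B_z$ are independent bits and $\E W=w$.

We reveal the bits gradually. Put $\rho=c_0/(12\sqrt L)$ and $T=\lceil4L/\rho^2\rceil=\bigO(L^2)$. In each of $T$ rounds, reveal an independent noisy copy of each $B_z$ that is correct with probability $(1+\rho)/2$. Let $\pi^t_z$ be the posterior probability of $B_z=1$ after $t$ rounds, and let $W^t_z=a_z+d_z\pi^t_z$. Then $W^0=w$ and $W^t\ge w/2$. Given the past, the coordinates of $W^{t+1}-W^t$ are independent and centered. By Bayes' rule,
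\[
|\pi_z^{t+1}-\pi_z^t|\le\frac{2\rho\,\pi_z^t(1-\pi_z^t)}{1-\rho}\le4\rho\,\pi^t_z .
\]
Also $d_z\pi^t_z\le W^t_z$ and $d_z\le3\max\{1,\sqrt{W^t_z}\}$. Therefore
\[
|W^{t+1}_z-W^t_z|\le12\rho\min\{W^t_z,\sqrt{W^t_z}\}.
\]
Lemma \ref{lem:small} applies in every round, and gives $\E\,\opt(W^T)\ge\opt(w)-4T\epsilon|w|$.

Finally, $\E|B_z-\pi^T_z|=2\E[\pi^T_z(1-\pi^T_z)]$ is at most twice the least error probability of a guess for $B_z$. A majority vote errs with probability at most $e^{-\rho^2T/2}\le\epsilon^2$. Since $d_z\le2w_z/\epsilon$, we get $\E\|W-W^T\|_1\le4\epsilon|w|$. Take $\Delta=4(T+1)\epsilon$.
\end{proof}

\subsection{The Classical Learner}

The last ingredient is a local counterpart of Lemma \ref{lem:extrap}.

\begin{lemma}[Slopes from averages]\label{lem:slope}
Let $F$ be entire and real on $\R$, with $|F(x+iy)|\le2e^{2y^2}$. Put $d=\lceil L\rceil$ and $I=\int_0^1u^2|F(u)|\,du$. Then $|F'|=\bigO(L^8(I+\epsilon))$ on $[-d^{-2},1+d^{-2}]$.
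\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $d$. Since $F=\bigO(1)$ on the disc of radius $6$, Cauchy's estimates give $|F-P|=\bigO(3^{-d})=\bigO(\epsilon)$ on the disc of radius $2$. Hence $|F'-P'|=\bigO(\epsilon)$ on the disc of radius $3/2$.

Let $S=\max_{[0,1]}|P|$. Markov's inequality for polynomials, applied repeatedly, gives $|P^{(j)}|\le(2d^2)^jS$ on $[0,1]$. So $|P|\ge S/2$ on a subinterval of length $1/(4d^2)$. Integrating $u^2|P(u)|$ over it shows that $S=\bigO(d^6(I+\epsilon))$. A Taylor expansion about the nearest point of $[0,1]$ gives $|P'|\le2e^2d^2S$ on the stated interval.
\end{proof}

\begin{proof}[Proof (of Theorem \ref{thm:proper})]
Put
\[
\theta=L^{-2},\qquad r=\theta/4,\qquad b=L^{-32},\qquad M=16M_0,\qquad n=M/b .
\]
We may assume that $\epsilon$ is small enough that $b\ge\epsilon$, since otherwise the theorem is trivial for a large $C$.

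\emph{The learner.} For $x\ge0$, let $q(x)=\min\{1,x\}$, and let $\beta(x)$ be the nonnegative solution of $\beta^2+q(x)(r\beta+r^2/3)=x$. Explicitly,
\[
\beta(x)=-\tfrac12q(x)r+\sqrt{x-\tfrac13q(x)r^2+\tfrac14q(x)^2r^2}.
\]
This function is continuous. It satisfies $(1-r)\sqrt x\le\beta(x)\le\sqrt x$, and $|\beta'(x)|\le1/\sqrt x$ for $x\ne0,1$. The classical learner proceeds as follows.
\begin{enumerate}[noitemsep]
\item Draw a sample of size $\Poi(n)$, with counts $k_z$, and put $x_z=bk_z$.
\item Independently for each $z$, draw a bit $B_z$ of mean $q(x_z)$ and a uniform $U_z\in[0,1]$. Put $\sqrt{w_z}=\beta(x_z)+rB_zU_z$.
\item Run $\cA$ on $w$ and return its output $h$.
\end{enumerate}
Put $v=w-x$ and $y_z=\max\{1,\sqrt{x_z}\}$. By the choice of $\beta$, each $v_z$ is centered given the counts. Also $v_z\ge-2rx_z$, and $|v_z|\le2r\beta(x_z)+r^2\le3ry_z$. So $v/\theta$ is admissible for $x$.

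\emph{Step 1: the empirical loss.} Condition on counts with $|x|\ge8M_0$. Then $|w|\ge M_0$, and Lemma \ref{lem:run} and concavity give
\begin{equation}\label{eq:above}
\E\,\ell(h,w)\le\opt(x)+2\epsilon|x| .
\end{equation}
Let $X$ be admissible for $x$, and possibly correlated with $h$. Since $h\in\cH$, Lemma \ref{lem:flat} gives
\begin{equation}\label{eq:below}
\E\,\ell(h,x+X)\ge\opt(x)-\Delta|x| .
\end{equation}
Write $w=(1-\theta)x+\theta(x+v/\theta)$, and apply (\ref{eq:below}) with $X=v/\theta$. Together with (\ref{eq:above}), this gives
\[
\E\,\ell(h,x)\le\opt(x)+\frac{2\epsilon+\theta\Delta}{1-\theta}\,|x|=\opt(x)+\bigO(\epsilon)|x| .
\]
Subtracting (\ref{eq:below}) shows that $-\E\,\ell(h,X)\le\bigO(\Delta)|x|$. Subtracting $\ell(h,x)\ge\opt(x)$ from (\ref{eq:above}) shows that $\E\,\ell(h,v)\le2\epsilon|x|$.

We now average over the counts. The event $|x|<8M_0$ has probability at most $e^{-n/8}\le\epsilon$. On it, each of $\ell(h,x)$, $\ell(h,v)$ and $-\ell(h,X)$ has conditional expectation at most $M$. Also $\E|x|=M$ and $\E\,\opt(x)\le M\opt(D)$. Hence, for every $X$ that is admissible for $x$ given the counts,
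\begin{equation}\label{eq:three}
\E\,\ell(h,x)\le M\opt(D)+\bigO(\epsilon M),\qquad\E\,\ell(h,v)\le\bigO(\epsilon M),\qquad-\E\,\ell(h,X)\le\bigO(\Delta M).
\end{equation}

\emph{Step 2: the responses are nearly constant.} Apply Lemma \ref{lem:response} with $\omega_z=(k_z,B_z,U_z)$, and put
\[
g_z(k)=\E[f_z(\sqrt{w_z})\mid k_z=k],\qquad\delta_z=f_z(\sqrt{w_z})-g_z(k_z).
\]
Write $\delta_z^-=\max\{0,-\delta_z\}$. If $V_z$ is a function of $\omega_z$ and $X_z=V_z-\E[V_z\mid k_z]$, then
\begin{equation}\label{eq:cov}
\E\,\ell(h,X)=\sum_z\E[V_z\delta_z].
\end{equation}
First take $V_z=\frac12y_zB_z\mathbf 1[\delta_z<0]$. Since $q(x_z)y_z=\min\{x_z,\sqrt{x_z}\}\le x_z$, the corresponding $X$ is admissible. By (\ref{eq:three}) and (\ref{eq:cov}),
\[
\sum_z\E[y_zB_z\delta_z^-]=\bigO(\Delta M).
\]
Next take $V_z=B_z\big(2r\beta(x_z)U_z+r^2U_z^2\big)$, for which $X=v$. We have $r^2U_z^2\,y_zB_z\le V_z\le y_zB_z$. Therefore
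\[
r^2\sum_z\E\big[U_z^2y_zB_z|\delta_z|\big]\le\sum_z\E\big[V_z(\delta_z+2\delta_z^-)\big]\le\E\,\ell(h,v)+2\sum_z\E[y_zB_z\delta_z^-]\le\bigO(\Delta M).
\]
Define $F_{z,k}(u)=f_z(\beta(bk)+ru)-g_z(k)$ and $I_z(k)=\int_0^1u^2|F_{z,k}(u)|\,du$. Since $q(x_z)y_z\ge b\sqrt{k_z}$, the last display implies
\begin{equation}\label{eq:dev}
\sum_z\E\big[b\sqrt{k_z}\,I_z(k_z)\big]=\bigO(\Delta M/r^2).
\end{equation}

\emph{Step 3: removing one example.} Fix $z$ and $k\ge1$. We have $g_z(k-1)-g_z(k)=\E[F_{z,k}(u')-F_{z,k}(u)]$, where
\[
u=BU,\qquad u'=B'U+\frac{\beta(bk-b)-\beta(bk)}r .
\]
Here $U$ is uniform on $[0,1]$, and $B'\le B$ are bits of means $q(bk-b)$ and $q(bk)$, independent of $U$. The bound on $\beta'$ gives $|\beta(bk)-\beta(bk-b)|\le2\sqrt{b/k}$. So $u'$ is within $8L^{-14}\le\lceil L\rceil^{-2}$ of $[0,1]$. The probability that $B\ne B'$ is at most $b$, and is zero unless $bk<2$, so it is at most $2\sqrt{b/k}$. Thus $\E|u-u'|\le4\sqrt{b/k}/r$. Lemma \ref{lem:slope} applies to $F_{z,k}$, and yields
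\[
|g_z(k-1)-g_z(k)|\le\bigO(L^8/r)\,\sqrt{b/k}\,\big(I_z(k)+\epsilon\big).
\]
By the identity in (\ref{eq:poisson}), and then by (\ref{eq:dev}) and $\sum_z\E[b\sqrt{k_z}]\le M$,
\begin{align*}
\E\,\ell(h,D)-\frac{\E\,\ell(h,x)}M&=\frac1M\sum_z\E\big[bk_z\big(g_z(k_z-1)-g_z(k_z)\big)\big]\\
&\le\bigO\Big(\frac{L^8\sqrt b}r\Big)\Big(\frac\Delta{r^2}+\epsilon\Big)=\bigO\big(\epsilon L^{16}\sqrt b\big)=\bigO(\epsilon).
\end{align*}
With the first bound in (\ref{eq:three}), this gives $\E\,\ell(h,D)\le\opt(D)+\bigO(\epsilon)$. Truncating the sample size at $2n=\bigO((m+L)L^{32})$ costs at most a further $\epsilon$, by (\ref{eq:poisson}).
\end{proof}

\section{Improper Agnostic Learning}\label{sec:improper}

An improper learner may do better than $\opt(w)$, so the argument of Section \ref{sec:proper} is unavailable. In this setting the simplest conversion turns out to be nearly optimal.

\subsection{Upper Bound on the Advantage}

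\begin{theorem}[Upper bound on the advantage in agnostic learning]\label{thm:agn-ub}
For every learning problem in the agnostic setting, $\mcl(2\epsilon)\le\lceil2\,\mqu(\epsilon)/\epsilon^2\rceil$.
\end{theorem}
\begin{proof}
Let $m=\mqu(\epsilon)$ and $n=\lceil2m/\epsilon^2\rceil$. Given $S=(z_1,\dots,z_n)$ with empirical distribution $D_S$, let $h_S$ be the output of the quantum learner on $\ket{\psi_{D_S}}^{\otimes m}$. Let $S^i$ be $S$ with $z_i$ replaced by a fresh example. The states $\ket{\psi_{D_S}}$ and $\ket{\psi_{D_{S^i}}}$ have inner product at least $1-1/n$, so their $m$-th tensor powers have trace distance at most $\sqrt{2m/n}\le\epsilon$. Hence
\[
\E\,\ell(h_S,D)=\frac1n\sum_i\E\,\ell(h_{S^i},z_i)\le\E\,\ell(h_S,D_S)+\epsilon\le\E\,\opt(D_S)+2\epsilon\le\opt(D)+2\epsilon.\qedhere
\]
\end{proof}

\subsection{Lower Bound on the Advantage}

\begin{theorem}[Lower bound on the advantage in agnostic learning]\label{thm:agn-lb}
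Let $C\ge1$, $\epsilon\le1/(32C^2)$ and $m\ge8C$. There is a finite learning problem such that, in the agnostic setting,
\[
\mqu(\epsilon)\le m\qquad\text{and}\qquad\mcl(C\epsilon)=\Omega_C\Big(\frac m{\epsilon^2L}\Big).
\]
\end{theorem}
\begin{proof}
Put $\kappa=1/(2C)$ and $R=\lfloor\kappa m/4\rfloor\ge1$. Let $N=2^d$ be the least power of two with $\sqrt N\ge\kappa^2/(4\epsilon)$, and let $\gamma=\kappa/\sqrt N$. Then $\kappa\gamma/4\le\epsilon$ and, by the minimality of $N$, $\gamma/4>C\epsilon$.

Let $\cX=[R]\times\{0,1\}^d$, viewed as $R$ blocks of size $N$, and let $\cZ=\cX\times\{\pm1\}$. For $h:\cX\to[-1,1]$, let $\ell(h,(x,y))=(1-y\,h(x))/2$. This is the error probability of a randomized classifier with mean $h(x)$. Take $\cH=\{-\gamma,0,\gamma\}^{\cX}$. Let $\cC$ consist of the functions that, on each block, either take values in $\{-\gamma,0,\gamma\}$ or equal a signed parity $\pm\chi_s$, where $\chi_s(x)=(-1)^{s\cdot x}$. We call $\E[y\,h(x)]$ the \emph{correlation} of $h$.

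\emph{One block and one quantum example.} On a single block, define
\[
u=\frac1{\sqrt{2N}}\sum_{x,y}\ket{x,y},\qquad a_x=\frac{\ket{x,+1}-\ket{x,-1}}{\sqrt2},\qquad c_s=\sum_x\chi_s(x)\,a_x .
\]
The operators $E_{s,\pm}=\frac1{2N}(u\pm c_s)(u\pm c_s)^\dagger$ sum to the projection $uu^\dagger+\sum_xa_xa_x^\dagger$. Complete them to a measurement. Output $\pm\chi_s$ on outcome $(s,\pm)$, and $0$ on the remaining outcome. The expectation of $h(x)$ is given by the operator
\[
\sum_s\chi_s(x)(E_{s,+}-E_{s,-})=ua_x^\dagger+a_xu^\dagger .
\]
Let $D$ be any distribution on labeled points of the block. Write $D_x^\pm=D(x,\pm1)$, and put $S=\sum_x\big(\sqrt{D^+_x}+\sqrt{D^-_x}\big)$ and $B=\sum_x|D^+_x-D^-_x|$. On $\ket{\psi_D}$ we get $\E h(x)=S\big(\sqrt{D^+_x}-\sqrt{D^-_x}\big)/\sqrt N$. By Cauchy--Schwarz, the expected correlation is
\[
\frac S{\sqrt N}\sum_x\frac{(D^+_x-D^-_x)^2}{\sqrt{D^+_x}+\sqrt{D^-_x}}\ge\frac{B^2}{\sqrt N},
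\]
where the sum is over the points of positive probability. The best correlation in $\cH$ is $\gamma B$. The shortfall is at most $\gamma B-B^2/\sqrt N\le\gamma^2\sqrt N/4=\kappa\gamma/4$.

\emph{The quantum learner.} Measure the block index of each of the $m$ examples. This leaves a quantum example for the conditional distribution on the observed block. In each observed block, apply the measurement above to one such example. Output $0$ on the other blocks. If the blocks have probabilities $\mu_j$, the unobserved ones have expected total probability $\sum_j\mu_j(1-\mu_j)^m\le R/m\le\kappa/4$, and the shortfall on them is at most $\gamma$. The excess loss is half the shortfall in correlation, so it is at most $\kappa\gamma/4\le\epsilon$.

\emph{Classical learners.} Let $x$ be uniform on $\cX$, and labeled by a uniformly random function. The best correlation in $\cH$ is $\gamma$. Consider a sample of size $n$, with $n_j$ distinct points in block $j$. Unseen points contribute zero to the conditional expected correlation. The largest of the $2N$ signed parity sums over the seen labels of block $j$ has expectation at most $\sqrt{2n_j\ln(2N)}$. By Cauchy--Schwarz, the expected correlation of any learner is at most
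\[
\frac{\gamma n+\sqrt{2nR\ln(2N)}}{RN}.
\]
If $n\le\kappa^2RN/(32\ln(2N))$, this is at most $\gamma/2$, and the excess loss is at least $\gamma/4>C\epsilon$. Since $R=\Omega_C(m)$ and $N=\Theta_C(\epsilon^{-2})$, the theorem follows.
\end{proof}

\begin{remark}[Unrestricted outputs]
A polynomial gap remains if every function from $\cX$ to $[-1,1]$ is a permitted output. A classical learner then has expected correlation at most $n/(RN)$, so it still needs $\gamma RN/2=\Omega_C(m/\epsilon)$ examples.
\end{remark}

\subsection{Takeaways}\label{sec:takeaways}

Call a problem \emph{learnable} if its sample complexity is finite for every $\epsilon>0$. Theorems \ref{thm:real-ub}, \ref{thm:proper} and \ref{thm:agn-ub} immediately give the following.

\begin{corollary}[Learnability and rates]
In both the realizable and the agnostic setting, a learning problem is learnable from quantum examples if and only if it is learnable from classical examples. In the realizable setting, and in the agnostic setting for proper problems,
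\[
\limsup_{\epsilon\to0}\frac{\log\mqu(\epsilon)}{\log(1/\epsilon)}=\limsup_{\epsilon\to0}\frac{\log\mcl(\epsilon)}{\log(1/\epsilon)} .
\]
\end{corollary}

On countable example spaces, every classical characterization of learnability is therefore also a quantum one. This includes the characterizations for realizable regression \cite{AHKKV}, list learning \cite{CP}, partial concepts \cite{AHHM} and adversarially robust learning \cite{MHS}. Theorem \ref{thm:proper} transfers classical lower bounds for proper tasks with bounded losses, such as stochastic convex optimization and clustering. None of our overheads involves the size of the problem. At any fixed accuracy, quantum examples save at most a constant factor, up to a constant factor in the error.

\section{Conclusion}\label{sec:conclusion}

The lessons of \cite{AdW,MT} extend well beyond classification, and the extension needs no combinatorial dimension. A distribution-free learner must work for every reweighting of a sample, and its output distribution depends analytically on the amplitudes. These two facts limit the advantage in realizable learning to a factor of order $\log^3(1/\epsilon)$, which is attained. A polynomial advantage requires a problem that is both agnostic and improper. Three questions remain.
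\begin{itemize}
\item Is the advantage in proper agnostic learning bounded by a constant? The problem in Theorem \ref{thm:real-lb} is improper, so it does not rule this out.
\item Is the largest advantage in improper agnostic learning of order $\epsilon^{-2}$, of order $\epsilon^{-2}/\log(1/\epsilon)$, or in between?
\item Which restricted families of distributions admit a similar conversion? Our learners run $\cA$ on distributions with small support, which a smoothness assumption of the kind proposed in \cite{MT} would exclude.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{AdW} S.~Arunachalam and R.~de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{JMLR} 19, 2018.
\bibitem{MT} P.~Mohan and A.~Tewari. Quantum learning theory beyond batch binary classification. arXiv:2302.07409.
\bibitem{BJ} N.~Bshouty and J.~Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J.\ Comput.} 28, 1999.
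\bibitem{HNS} S.~Bab Hadiashar, A.~Nayak and P.~Sinha. Optimal lower bounds for quantum learning via information theory. arXiv:2301.02227.
\bibitem{Cha} S.~Chatterjee. The quantum learning menagerie (a survey on quantum learning for classical concepts). arXiv:2602.01054.
\bibitem{LAIF} S.~Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
\bibitem{Pab} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.
\bibitem{SSG} W.~Salmon, S.~Strelchuk and T.~Gur. Provable advantage in quantum PAC learning. \emph{COLT}, 2024.
\bibitem{IYM} N.~Isogai, S.~Yoshida and M.~Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403.
\bibitem{Oli} I.~C.~Oliveira. Unconditional quantum PAC learning advantage in the large error regime. arXiv:2610.23268.
\bibitem{AC} S.~Aaronson and L.~Chen. Complexity-theoretic foundations of quantum supremacy experiments. \emph{CCC}, 2017.
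\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR} 11, 2010.
\bibitem{AL} J.~M.~Arrazola and N.~L\"utkenhaus. Quantum communication with coherent states and linear optics. \emph{Phys.\ Rev.\ A} 90, 2014.
\bibitem{PSW} Y.~Polyanskiy, A.~T.~Suresh and Y.~Wu. Sample complexity of population recovery. \emph{COLT}, 2017.
\bibitem{BG} S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J.\ Funct.\ Anal.} 163, 1999.
\bibitem{DR} G.~De Palma and C.~Rouz\'e. Quantum concentration inequalities. \emph{Ann.\ Henri Poincar\'e} 23, 2022.
\bibitem{vH} R.~van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.
\bibitem{Tal} M.~Talagrand. Regularity of Gaussian processes. \emph{Acta Math.} 159, 1987.
\bibitem{Wee} C.~Weedbrook et al. Gaussian quantum information. \emph{Rev.\ Mod.\ Phys.} 84, 2012.
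\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{AHKKV} I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi and G.~Velegkas. Optimal learners for realizable regression: PAC learning and online learning. \emph{NeurIPS}, 2023.
\bibitem{CP} M.~Charikar and C.~Pabbaraju. A characterization of list learnability. \emph{STOC}, 2023.
\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
\bibitem{MHS} O.~Montasser, S.~Hanneke and N.~Srebro. Adversarially robust learning: a generic minimax optimal learner and characterization. \emph{NeurIPS}, 2022.
\end{thebibliography}

\end{document}
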